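# Dispersion of non-common eigenvectors along geodesic paths between randomly rotated SPD matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how an eigenvector of just one of two symmetric positive-definite (SPD) matrices is distributed over the eigenvectors on the geodesic path between them. Katz, Lederman and Talmon saw in simulations that it spreads over the whole spectrum, based an algorithm on this, and left the analysis open. We prove this dispersion for $n\times n$ matrices whose eigenbases differ by a Haar rotation. We assume bounded condition numbers, and that the proportion of eigenvalues within distance $r$ of any eigenvalue lies between multiples of $r^\beta$ and $r^\alpha$, down to polynomially small $r$, with $0<\alpha\le\beta<2$. With overwhelming probability, at all points of the path bounded away from its ends, every squared overlap is at most $n^{-1+\epsilon}$. Moreover, any $\theta n$ consecutive eigenvectors, $n^{-c}\le\theta\le1/2$, carry mass $\theta$ up to a power of $\log(2/\theta)$. No part of the spectrum is excluded. For every $\beta>2$, we construct spectra for which dispersion fails. We also prove a macroscopic version for translation-invariant kernels with regular spectra that are aligned by a random permutation.

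## 1 Introduction

When two sensors observe the same system, part of what each records is shared with the other and part is its own. Separating the two without a model of either sensor is a basic task in multimodal data analysis, and kernel matrices are a standard tool for it [2].

Katz, Lederman and Talmon [1] proposed to join the two kernel matrices by the geodesic path $\gamma(t)$ of the affine-invariant metric and to follow the spectral decomposition along it. An eigenvector common to both kernels remains an eigenvector along the path. About the other eigenvectors, their general theory says only that they do not remain eigenvectors [1, Propositions 5.1 and 5.5]. Their simulations showed much more: expanded in the eigenbasis of $\gamma(t)$, a non-common eigenvector spreads across the whole spectrum. They took this *dispersion* as the premise of an entropy score for commonality [1, Appendix D.3.2], and put its analysis first among their open directions.

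A proof faces two obstacles. The matrix $\gamma(t)$ is not a polynomial, or even a rational function, of its endpoints, so the equations that govern sums and products of random matrices do not describe it. In addition, the claim concerns every eigenvector, including those at spectral edges and next to gaps, where such equations are unstable.

We replace $\gamma(t)$ by a positive linear pencil whose coefficients have logarithmic size. The diagonal blocks of its resolvent satisfy an approximate resolvent identity. Positivity then bounds these blocks directly, so we never solve a limiting equation or study its stability.

The paper makes three contributions. (i) For randomly rotated, well-conditioned matrices whose spectra are regular with exponent $\beta<2$, we prove dispersion in the interior of the path. The bound on individual overlaps is optimal up to $n^\epsilon$, and the bounds on blocks of eigenvectors are two-sided. (ii) We show that the exponent $2$ cannot be increased. (iii) We deduce dispersion, without a rate, in the random permutation model of [1, Appendix G] when its kernels are positive-definite.

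## 2 Related work

The existing analysis of interpolation between kernels mostly concerns shared structure. Perturbation bounds for nearly common eigenvectors appear in [1] and in Shnitzer, Wu and Talmon [3]. Arbel, Steinerberger and Talmon [4] relate log-linearity of $\|A^{1-t}B^t\|$ to a shared eigenvector. In [1, Appendix G], the non-common part is studied for cycle graphs, using approximations that are checked numerically.

The closest results in random matrix theory concern the sum $A+UBU^*$. After work of Kargin [5], Bao, Erdős and Schnelli proved complete delocalization of its bulk eigenvectors [6]. They later treated regular edges, for densities supported on one interval with edge exponents in $(-1,1)$ [7]. This range corresponds to our $0<\beta<2$. Lee and Schnelli [8] found that edge eigenvectors of deformed Wigner matrices can localize beyond that range, and our counterexample is modeled on their phenomenon. For polynomials in Wigner matrices, Erdős, Krüger and Nemish [9] prove a bulk local law assuming that the solution of a matrix equation is bounded and stable. Here the corresponding boundedness, up to logarithms, is the main thing to be proved.

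Several of our tools are borrowed. They are Gaussian quadrature for the geometric mean [10], linearization [11], the resolvent identity behind free subordination [12], moment estimates by integration by parts [7], and a bootstrap in multiplicative steps of the spectral scale [13].

## 3 Preliminaries

### 3.1 The geodesic path

The geodesic path between SPD matrices $A$ and $B$ is
$$\gamma(t)=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.$$
Let $L(s)=(1-s)A+sB$ be the linear interpolation. For $0<t<1$,
$$\gamma(t)^{-1}=\int_0^1L(s)^{-1}\,d\nu_t(s),\qquad d\nu_t=\frac{\sin\pi t}{\pi}s^{t-1}(1-s)^{-t}ds. \tag{1}$$
By congruence, this reduces to Euler's integral $\int(1-s+sx)^{-1}d\nu_t=x^{-t}$. It also holds for positive invertible operators. On pairs with spectra in a fixed compact subset of $(0,\infty)$, Neumann series show that $\gamma(t)$ is a uniform limit of noncommutative polynomials in $A,B$, with coefficients continuous in $t$.

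### 3.2 Spectral measures

Let $\mu_t^1\ge\dots\ge\mu_t^n$ be the eigenvalues of $\gamma(t)$, with orthonormal eigenvectors $v_t^k$. For a unit vector $v$ and an interval $I$, set
$$\sigma_{t,v}(I)=\sum_{k:\ \mu_t^k\in I}\langle v,v_t^k\rangle^2,\qquad \rho_t(I)=\frac1n\#\{k:\mu_t^k\in I\}.$$
For a common eigenvector, $\sigma_{t,v}$ is a point mass. Perfect dispersion would mean $\sigma_{t,v}=\rho_t$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, it fails with probability at most $n^{-q}$ for all large $n$.

## 4 Problem formulation

Consider kernels $\mathbf K_1=C_1\oplus A$ and $\mathbf K_2=C_2\oplus B$. The commuting blocks $C_1,C_2$ hold the common eigenvectors. The geodesic path respects direct sums, so we discard these blocks and write $\gamma(t)$ for the path from $A$ to $B$.

We model the absence of any relation between the measurement-specific parts by
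$$A=\operatorname{diag}(a_1,\dots,a_n),\qquad B=U\operatorname{diag}(b_1,\dots,b_n)U^\top,$$
where the eigenvalues are deterministic and $U$ is Haar distributed on $O(n)$. The set $\mathcal V$ of non-common eigenvectors consists of the standard basis vectors $e_i$ and their images $Ue_k$.

Fix $\kappa\ge1$, $\delta_0>0$ and $0<\alpha\le\beta$. A list $a_1,\dots,a_n\in[1/\kappa,1]$ is *regular with exponent $\beta$* if
$$\kappa^{-1}r^\beta\le\frac1n\#\{j:|a_j-a_i|\le r\}\le\kappa r^\alpha\qquad\text{for all } i \text{ and } n^{-\delta_0}\le r\le1. \tag{2}$$
Quantiles of arcsine and uniform laws have $\beta=1$, and those of the semicircle law have $\beta=3/2$. The condition allows several intervals and Cantor-like spectra, and does not require a limiting distribution.

**Remark 4.1.** This model arises from the fixed-rank path used in [1, Appendix D.2]. Let $V_1,V_2$ hold $n$ orthonormal eigenvectors of two kernels on $N$ samples, with zero column sums and entries $O(N^{-1/2})$. Align the samples by a uniform permutation $\Pi$. Up to a change of basis, the SPD factor of that path is our $\gamma(t)$, with $U$ the polar factor of $V_1^\top\Pi V_2$. For fixed $n$ and $N\to\infty$, the combinatorial central limit theorem shows that $\sqrt N\,V_1^\top\Pi V_2$ converges to a standard Gaussian matrix. Its polar factor is Haar distributed.

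## 5 Dispersion along the geodesic path

This section states the results. They are proved in Appendices A and B.

### 5.1 Analysis

**Theorem 5.1.** *Suppose that both lists are regular with exponent $\beta<2$, and fix $\tau,\epsilon\in(0,1/2)$. There are $C,c>0$, depending only on $\kappa,\alpha,\beta,\delta_0,\tau,\epsilon$, such that the following holds w.o.p., with $\ell(\eta)=\log^C(2/\eta)$. For all $t\in[\tau,1-\tau]$, $v\in\mathcal V$, $\eta\in[n^{-1+\epsilon},1/2]$ and all intervals $I\subset[0,1]$:*

*(a) $\sigma_{t,v}(I)\le\eta\,\ell(\eta)$ if $|I|\le\eta$;*

*(b) $\sigma_{t,v}(I)\le\ell(\eta)\big(\rho_t(I)+\eta+n^{-c}|I|\big)$;*

*(c) $\rho_t(I)\le\ell(\eta)\big(\sigma_{t,v}(I)+\eta+n^{-c}|I|\big)$.*

Part (a) says that $v$ concentrates nowhere, down to nearly the typical eigenvalue spacing. Averaging over $v$ gives the same bound for $\rho_t$. By (b) and (c), $\sigma_{t,v}(I)$ and $\rho_t(I)$ agree up to a power of $\log n$ whenever $I$ contains at least $n^{2\epsilon}$ eigenvalues and $\rho_t(I)\ge n^{-c/2}|I|$.

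**Corollary 5.2.** *Under the same assumptions, and after adjusting $C$ and $c$, the following hold w.o.p. for all $t\in[\tau,1-\tau]$ and $v\in\mathcal V$:*

*(a) $\max_k\langle v,v_t^k\rangle^2\le n^{-1+\epsilon}$;*

*(b) the entropy of the probability vector $(\langle v,v_t^k\rangle^2)_k$ is at least $(1-\epsilon)\log n$;*

*(c) if $J$ consists of $\theta n$ consecutive indices and $n^{-c}\le\theta\le1/2$, then*
$$\theta/\ell(\theta)\le\sum_{k\in J}\langle v,v_t^k\rangle^2\le\theta\,\ell(\theta).$$

The maximum in (a) is always at least $1/n$, and the entropy in (b) is always at most $\log n$.

### 5.2 The threshold

A random rotation alone does not force dispersion.

**Proposition 5.3.** *For every $\beta>2$ and $t\in(0,1)$, there are lists that are regular with exponent $\beta$, and a number $E$, such that for every fixed $\eta>0$,*
$$\mathbb P\big(\sigma_{t,e_1}([E-\eta,E+\eta])\ge1/2\big)\to1 .$$

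Thus Theorem 5.1(a) is false for every $\beta>2$. An eigenvector at a thin edge of the spectrum can stay concentrated, as a common one does, although the two matrices are unrelated.

## 6 Dispersion in a discrete model

We now replace the rotation by a permutation of the samples. Let $n=m^D$, with $D$ fixed and $m\to\infty$. For a continuous even symbol $f:\mathbb T^D\to[1/\kappa,1]$, let $C_f$ be the convolution matrix on $(\mathbb Z/m\mathbb Z)^D$ with eigenvalue $f(\theta)$ at frequency $\theta$. Take
$$A=C_{f_1},\qquad B=\Pi C_{f_2}\Pi^\top,$$
with $\Pi$ a uniform permutation matrix. Let $\mathcal V$ consist of the normalized nonconstant real Fourier modes and their images under $\Pi$.

**Theorem 6.1.** *Suppose that the law $\omega$ of each symbol under the uniform measure on $\mathbb T^D$ satisfies*
$$\kappa^{-1}r^\beta\le\omega([x-r,x+r])\le\kappa r^\alpha\qquad(x\in\operatorname{supp}\omega,\ 0<r\le1),$$
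*with $0<\alpha\le\beta<2$. Fix $\tau\in(0,1/2)$. There is $C$ such that, for each fixed $\eta\in(0,1/2]$, with probability tending to one, inequalities (a)–(c) of Theorem 5.1 hold without the term $n^{-c}|I|$, for all $t\in[\tau,1-\tau]$, $v\in\mathcal V$ and $I$. In particular, $\max_{t,v,k}|\langle v,v_t^k\rangle|\to0$ in probability.*

The proof is in Appendix C. In [1, Appendix G], the kernels belong to products of a common cycle and a measurement-specific cycle. Fix an odd length for the common cycle, so that its kernel has positive eigenvalues $\mu_x^k$. The kernels then split into finitely many blocks of the above form, with
$$f_1(\theta)=f_2(\theta)=\tfrac12\mu_x^k+\tfrac14(1+\cos\theta).$$
These symbols have arcsine laws, so the theorem applies.

More generally, by the Morse lemma, a smooth symbol with nondegenerate critical points satisfies the hypothesis on $\omega$ with exponents $\alpha=1/2$ and $\beta=\max(1,D/2)$. Such symbols are therefore covered when $D\le3$.

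## 7 Conclusions

For randomly rotated, well-conditioned SPD matrices with regular spectra, the dispersion observed in [1] holds across the whole spectrum when $\beta<2$, and can fail when $\beta>2$.

Several questions remain. We have not treated $\beta=2$, and we do not know whether the logarithms can be removed. Theorem 6.1 gives no rate. Finally, untruncated kernels with a fixed bandwidth have unbounded condition numbers and lie outside our assumptions.

## References

[1] O. Katz, R. R. Lederman and R. Talmon, "Spectral flow on the manifold of SPD matrices for multimodal data processing," arXiv:2009.08062, 2020.

[2] R. R. Lederman and R. Talmon, "Learning the geometry of common latent variables using alternating-diffusion," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[3] T. Shnitzer, H.-T. Wu and R. Talmon, "Spatiotemporal analysis using Riemannian composition of diffusion operators," arXiv:2201.08530.

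[4] A. Arbel, S. Steinerberger and R. Talmon, "Complex interpolation of matrices with an application to multi-manifold learning," arXiv:2604.14118.

[5] V. Kargin, "Subordination for the sum of two random matrices," arXiv:1109.5818.

[6] Z. Bao, L. Erdős and K. Schnelli, "Local law of addition of random matrices on optimal scale," arXiv:1509.07080.

[7] Z. Bao, L. Erdős and K. Schnelli, "Spectral rigidity for addition of random matrices at the regular edge," arXiv:1708.01597.

[8] J. O. Lee and K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," arXiv:1310.7057.

[9] L. Erdős, T. Krüger and Y. Nemish, "Local laws for polynomials of Wigner matrices," arXiv:1804.11340.

[10] B. Iannazzo, "The geometric mean of two matrices from a computational viewpoint," arXiv:1201.0101.

[11] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

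[12] D. Voiculescu, "The coalgebra of the free difference quotient and free probability," *Int. Math. Res. Not.*, 2000.

[13] R. Bauerschmidt, A. Knowles and H.-T. Yau, "Local semicircle law for random regular graphs," *Comm. Pure Appl. Math.*, vol. 70, 2017.

[14] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

# Appendix

## A Proofs of Theorem 5.1 and Corollary 5.2

Fix $t\in[\tau,1-\tau]$, $E\in[-2,2]$ and $\eta_0\in[n^{-1+\epsilon},1/2]$. All estimates are uniform in these parameters, and $n$ is large. Write $z=E+\mathrm i\eta$ with $\eta_0\le\eta\le1$. The symbols $\operatorname{av}$ and $\operatorname{rms}$ denote the mean and the root mean square over an index, which ranges over $1,\dots,n$ unless stated otherwise.

### A.1 Linearization

Let $s_l$ and $w_l^2$, $1\le l\le d$, be the nodes and weights of Gaussian quadrature for $\nu_t$. Set
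$$M=\Big(\sum_lw_l^2L(s_l)^{-1}\Big)^{-1}.$$
The rule is exact up to degree $2d-1$. Expanding $L(s)^{-1}=\sum_q(I-L(s))^q$ in (1) gives $\|M^{-1}-\gamma(t)^{-1}\|\le2\kappa e^{-2d/\kappa}$. Both $M$ and $\gamma(t)$ have spectrum in $[1/\kappa,1]$. We can therefore choose $d=O(\log(2/\eta_0))$ with
$$\|M-\gamma(t)\|\le\eta_0^3. \tag{3}$$

The nodes lie in $(0,1)$ and are the zeros of the Jacobi polynomial ${}_2F_1(-d,d;t;s)=1-d^2s/t+\cdots$. Hence $\sum_l1/s_l=d^2/t$, and $s_l\ge t/d^2$. By symmetry, $1-s_l\ge(1-t)/d^2$.

Let $P=\operatorname{diag}(1-s_l)$, $Q=\operatorname{diag}(s_l)$, and let $w$ be the unit vector $(w_l)$. Take $\Delta=\log^{C_0}(2/\eta_0)$ with $C_0$ large. Then $d\le\Delta$, $\log(1/\eta_0)\le\Delta$ and $P,Q\ge\Delta^{-1}I$. We may also assume that $\Delta$ exceeds any given constant depending on $\kappa,\alpha,\beta$. Every fixed power of $\Delta$ is $n^{o(1)}$.

Define
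$$\mathcal L=A\otimes P+B\otimes Q,\quad \mathcal W=I\otimes w,\quad \Psi=\mathcal L^{-1}\mathcal WM,\quad G=(\mathcal L-z\mathcal W\mathcal W^\top)^{-1}.$$
We have $\mathcal W^\top\mathcal L^{-1}\mathcal W=M^{-1}$ and $\|\Psi\|\le\kappa$. The Woodbury formula gives
$$G=(\mathcal L^{-1}-\Psi M^{-1}\Psi^\top)+\Psi(M-z)^{-1}\Psi^\top,\qquad \mathcal W^\top G\mathcal W=(M-z)^{-1}. \tag{4}$$
The term in parentheses is real and lies between $0$ and $\mathcal L^{-1}$, because $\mathcal L^{-1/2}\mathcal WM\mathcal W^\top\mathcal L^{-1/2}$ is a projection.

Write $G_{ij}$ for the $d\times d$ blocks of $G$, and set
$$F_i=G_{ii},\qquad F'_k=(Ue_k\otimes I)^\top G\,(Ue_k\otimes I).$$
These matrices are complex symmetric. Their imaginary parts $S_i$ and $S'_k$ are real and positive semidefinite. Conjugation by $U^\top$ exchanges the roles of $(a,P,F)$ and $(b,Q,F')$, so each statement below also holds with the two sides exchanged.

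Let $H(\eta)=\max(1,\max_i\|F_i\|,\max_k\|F'_k\|)$. From (4) and $|M-z|^{-2}=\eta^{-1}\operatorname{Im}(M-z)^{-1}$,
$$\|S_i\|\le\frac{\kappa^2}\eta,\qquad\|\partial_\eta F_i\|\le\frac{\|S_i\|}\eta,\qquad\sum_j\|G_{ij}\|^2\le\frac{CdH}\eta. \tag{5}$$
Consequently $\eta H(\eta)$ is nondecreasing, and
$$\|F_i(\eta)\|\le2\kappa^2+\int_\eta^1\|S_i(u)\|\,\frac{du}u. \tag{6}$$

### A.2 An approximate resolvent identity

Set $\delta=\min(\epsilon/200,\delta_0/30)$.

**Lemma A.1.** *Let $\eta_1\in[\eta_0,1]$, and suppose that w.o.p. $H\le n^{2\delta}$ on $[\eta_1,1]$. Then w.o.p., on this interval and for all $i,j$,*
$$\|F_i-F_j-(a_j-a_i)F_iPF_j\|\le n^{-20\delta}. \tag{7}$$

*Proof.* Fix $\eta$, an index $i$, and a deterministic set $J$ with $|J|\ge n^{1-61\delta}$. Let $X_k=e_ie_k^\top-e_ke_i^\top$, and let $\partial_k$ be differentiation along $U\mapsto e^{uX_k}U$ at $u=0$. By Haar invariance, such derivatives have mean zero. Since $\partial_kB=[X_k,B]$,
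$$\partial_kG=[X_k\otimes I,G]+G\,([X_k,A]\otimes P)\,G.$$
In blocks,
$$\partial_kG_{ik}=F_k-F_i+(a_k-a_i)(F_iPF_k+G_{ik}PG_{ik}),$$
$$\partial_kF_l=(\mathbb 1_{l=i}-\mathbb 1_{l=k})(G_{ik}+G_{ki})+(a_k-a_i)(G_{li}PG_{kl}+G_{lk}PG_{il}).$$

Put $\Theta=dH/(|J|\eta)$ and
$$R=\operatorname{av}_{k\in J}\big(F_k-F_i+(a_k-a_i)F_iPF_k\big).$$
Let $Y$ be the real or imaginary part of an entry of $R$, and let $Y_k$ be the same part of the same entry of $G_{ik}$. The block formulas, (5) and Cauchy–Schwarz give
$$Y=\operatorname{av}_{k\in J}\partial_kY_k+O(\Theta),\qquad|\partial_kY|\le CH^2\|G_{ik}\|+CH\Theta.$$
Thus $\operatorname{av}_{k\in J}|Y_k\partial_kY|\le C(H^2\Theta+H\Theta^{3/2})$.

When $H\le n^{2\delta}$, we have $\Theta\le n^{-136\delta}$. On the complementary event, all these quantities are bounded by a power of $n$. Integration by parts therefore gives, for each fixed integer $q\ge1$,
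$$\mathbb EY^{2q}\le C_qn^{-130\delta}\big(\mathbb EY^{2q-2}+\mathbb E|Y|^{2q-1}\big)+n^{-130\delta q}.$$
By Young's inequality, $\mathbb EY^{2q}\le C_qn^{-130\delta q}$. Markov's inequality yields $\|R\|\le n^{-30\delta}$ w.o.p.

By (2), we may take $J=\{k:|a_k-a_j|\le n^{-30\delta}\}$ for each $j$. Writing $F_J=\operatorname{av}_{k\in J}F_k$, we obtain
$$F_J-F_i+(a_j-a_i)F_iPF_J=O(n^{-26\delta}).$$
The case $i=j$ shows that $F_J=F_j+O(n^{-26\delta})$. Substituting this proves (7) with error $O(n^{-24\delta})$. A union bound over the indices and a polynomially fine grid of $\eta$ finishes the proof. ∎

We need one more property of $U$. For a small absolute $c_0>0$, w.o.p.,
$$\text{every submatrix of }U\text{ with at most }c_0n\text{ rows and columns has norm at most }1/2. \tag{8}$$
Indeed, $\mathbb P(|x^\top Uy|>1/4)\le2e^{-n/32}$ for fixed unit vectors. It suffices to test $1/4$-nets on all supports, which gives at most $\binom n{\lfloor c_0n\rfloor}^281^{c_0n}\le e^{n/64}$ pairs.

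Call $\eta$ *good* if $H(\eta)\le n^{2\delta}$, (7) holds on both sides, and (8) holds. Sections A.3–A.5 are deterministic and concern a good $\eta$.

### A.3 Algebraic consequences

Let $\zeta=n^{-8\delta}$. For $y\in\mathbb C^d$, define the seminorms $|y|_j=(y^*S_jy)^{1/2}$ and $|y|'_k=(y^*S'_ky)^{1/2}$. Set
$$T_{ji}=I+(a_j-a_i)PF_i,\qquad T'_{lk}=I+(b_l-b_k)QF'_k.$$
The transpose of (7) says that $\|F_jT_{ji}-F_i\|\le n^{-20\delta}$. Since $(F_iy)^*PF_iy$ is real, $\operatorname{Im}\big((T_{ji}y)^*F_iy\big)=|y|_i^2$. Therefore
$$\big|\,|T_{ji}y|_j-|y|_i\,\big|\le\zeta\|y\|, \tag{9}$$
and likewise for $T'$.

The next lemma links the two sides. Fix $i$, and write
$$\hat a_j=a_j-a_i,\qquad D_k=a_iP+b_kQ-Eww^\top.$$
The matrices $D_k$ are real symmetric, with norm at most $4$.

**Lemma A.2.** *For $x,p\in\mathbb C^d$, put $y_k=p-D_kx$ and $\xi_k=x+F'_ky_k$. Then*
$$\operatorname{av}_k\xi_k=\operatorname{av}_jF_j(p+\hat a_jPx)+O\big(\eta\|x\|\operatorname{av}_j\|F_j\|\big), \tag{10}$$
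$$\big|\operatorname{rms}_j|p+\hat a_jPx|_j-\operatorname{rms}_k|y_k|'_k\big|\le\sqrt\eta\,\|x\|, \tag{11}$$
$$(b_k-b_l)Q\xi_k=y_l-T'_{lk}y_k, \tag{12}$$
$$\xi_l=\xi_k+(b_k-b_l)F'_lQ\xi_k+O(\zeta\|y_k\|). \tag{13}$$

*Proof.* The partial trace over $\mathbb R^n$ does not depend on the basis, so $\operatorname{av}F_j=\operatorname{av}F'_k$. The partial trace of $G(\mathcal L-z\mathcal W\mathcal W^\top)=I$ gives
$$\operatorname{av}_j\hat a_jF_jP+\operatorname{av}_kF'_kD_k=I+\mathrm i\eta(\operatorname{av}_jF_j)ww^\top,$$
which proves (10).

The first root mean square in (11) equals $n^{-1/2}\|(\operatorname{Im}G)^{1/2}Z\|_{\mathrm F}$, where $Z=I\otimes p+(A-a_iI)\otimes Px$. The second is the same expression with $Z$ replaced by $Z-(\mathcal L-E\mathcal W\mathcal W^\top)(I\otimes x)$. Now
$$\operatorname{Im}G=\Psi\operatorname{Im}(M-z)^{-1}\Psi^\top,\qquad\Psi^\top(\mathcal L-E\mathcal W\mathcal W^\top)=(M-E)\mathcal W^\top,$$
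and $(M-E)^2\operatorname{Im}(M-z)^{-1}\le\eta I$. The triangle inequality proves (11).

Identity (12) follows from the definitions. Multiplying it by $F'_l$ gives (13). ∎

### A.4 Upper bounds

Let $\lambda_i=\|S_i\|$, and let $\phi_i$ be a corresponding real unit eigenvector. The imaginary part of $T_{ji}\phi_i$ is $(a_j-a_i)\lambda_iP\phi_i$. Since $S_j$ is real, taking the imaginary part does not increase $|\cdot|_j$. Hence (9) gives
$$|a_j-a_i|\,|P\phi_i|_j\le2\lambda_i^{-1/2}\qquad\text{if }\lambda_i\ge1. \tag{14}$$

**Lemma A.3.** *$\operatorname{av}_i\|S_i\|\le\Delta^C$.*

*Proof.* Choose $r$ with $\Delta\kappa r^\alpha=c_0$, and call $i$ large if $\lambda_i\ge4\Delta^2/r$. If $i,j$ are large and $|a_i-a_j|>r$, then (14) gives
$$|\phi_j^\top P\phi_i|\le\lambda_j^{-1/2}|P\phi_i|_j\le\frac1{2\Delta^2}.$$
Also $\phi_i^\top P\phi_i\ge1/\Delta$. If there were $d+1$ large indices with mutual distances above $r$, their $P$-Gram matrix would be strictly diagonally dominant. It would have rank $d+1$, which is impossible. By (2), there are at most $c_0n$ large indices. The same holds on the primed side.

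Let $\Pi_A,\Pi_B$ project onto the spans of the corresponding eigenvectors of $A$ and $B$. By (8), $\|\Pi_A+\Pi_B\|\le1+\|\Pi_A\Pi_B\|\le3/2$. Thus
$$I\le2(I-\Pi_A)+2(I-\Pi_B).$$
Taking the trace against $\operatorname{Im}G\ge0$ gives $\operatorname{av}_i\operatorname{tr}S_i\le16d\Delta^2/r$. ∎

The following lemma passes from the average to a single index. It is the source of the threshold $\beta=2$.

**Lemma A.4.** *Let $\Lambda\ge\Delta$ be a fixed power of $\Delta$, and suppose that $\operatorname{av}\|F_j\|\le\Lambda$ and $\operatorname{av}\|F'_k\|\le\Lambda$. Then $\max_i\|S_i\|\le\Lambda^CH^{\beta/2}$.*

*Proof.* Fix $i$, and write $\lambda=\lambda_i$, $\phi=\phi_i$. We may assume $\lambda\ge\Lambda^8$. Note that $\eta\le\kappa^2/\lambda$ and $\zeta\le1/\lambda$.

Use Lemma A.2 with $(x,p)=(\phi,0)$. Then $y_k=-D_k\phi$ is real and $\|y_k\|\le4$. Define
$$x_k=F'_ky_k,\qquad\xi_k=\phi+x_k,\qquad p_k=D_k\xi_k,\qquad f_k=\phi^\top p_k=-y_k^\top\xi_k.$$
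We bound some $|f_k|$ from below, and then from above in terms of $\lambda$.

*Step 1: no $\xi_k$ is small.* Apply (9) to $T_{ij}$, and use $|u|_i\ge\sqrt\lambda\,|\phi^\top u|$. For all $j$ and $y$,
$$\sqrt\lambda\,\big|(\phi-\hat a_jF_jP\phi)^\top y\big|\le|y|_j+\zeta\|y\|. \tag{15}$$
Therefore $\|\phi-\hat a_jF_jP\phi\|\le(\|F_j\|^{1/2}+1)/\sqrt\lambda$. By (10),
$$\|\operatorname{av}_l\xi_l-\phi\|\le C\Lambda/\sqrt\lambda\le1/4.$$
Averaging (13) over $l$ gives $\|\operatorname{av}_l\xi_l\|\le(1+\Lambda)\|\xi_k\|+O(\zeta)$. Hence $\|\xi_k\|\ge1/(4\Lambda)$ for every $k$.

*Step 2: many $\xi_k$ are nearly real.* By (11) and (14), $\operatorname{rms}_k|y_k|'_k\le C/\sqrt\lambda$. By Markov's inequality, at least half of the indices satisfy
$$\|F'_k\|\le4\Lambda,\qquad|y_k|'_k\le C/\sqrt\lambda.$$
Call them typical. For typical $k$, we have $\|x_k\|+\|p_k\|\le C\Lambda$ and
$$\|\xi_k-\bar\xi_k\|=2\|S'_ky_k\|\le C\sqrt{\Lambda/\lambda}\le\Lambda^{-2}\|\xi_k\|.$$

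*Step 3: some typical $f_k$ is not small.* Exchanging $k$ and $l$ in (13) gives $(T'_{lk})^\top\xi_l=\xi_k+O(\zeta)$. Multiplying (12) by $\xi_l^\top$ therefore gives
$$f_k-f_l=(b_k-b_l)\,\xi_l^\top Q\xi_k+O(\zeta).$$
Some interval of length $\Lambda^{-3}$ contains $b_k$ for at least $n\Lambda^{-3}/4$ typical indices. By the upper bound in (2), two of these satisfy
$$\Lambda^{-4/\alpha}\le|b_k-b_l|\le\Lambda^{-3}.$$
For this pair, (13) gives $\|\xi_l-\xi_k\|\le5\Lambda^{-2}\|\xi_k\|$. With Steps 1 and 2,
$$|\xi_l^\top Q\xi_k|\ge\xi_k^*Q\xi_k-6\Lambda^{-2}\|\xi_k\|^2\ge\frac1{32\Lambda^3}.$$
Thus $|f_k|\ge\Lambda^{-q}$ for some typical $k$, where $q=4+4/\alpha$. Fix this $k$.

*Step 4: an upper bound for $f_k$.* For every $l$, we have $p_k-D_lx_k=-T'_{lk}y_k$. By (9), the seminorm $|\cdot|'_l$ of this vector is at most $C/\sqrt\lambda$. Applying (11) to the pair $(x_k,p_k)$ gives
$$\operatorname{rms}_j|p_k+\hat a_jPx_k|_j\le C\Lambda/\sqrt\lambda.$$
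Let $r=\Lambda^{-q-2}/H$, which is at least $n^{-\delta_0}$. By the lower bound in (2), some $j$ with $|\hat a_j|\le r$ satisfies
$$|p_k+\hat a_jPx_k|_j\le C\Lambda\lambda^{-1/2}r^{-\beta/2}.$$
Insert $y=p_k+\hat a_jPx_k$ in (15). This yields
$$\Lambda^{-q}\le|f_k|\le C\Lambda rH+C\Lambda\lambda^{-1}r^{-\beta/2}.$$
The first term on the right is at most $\Lambda^{-q}/2$. Hence $\lambda\le\Lambda^CH^{\beta/2}$. ∎

### A.5 Comparing one eigenvector with the average

By (4), $|w|_i^2=\operatorname{Im}\,e_i^\top(M-z)^{-1}e_i$. Set $\varrho=\operatorname{rms}_j|w|_j$.

**Lemma A.5.** *Suppose that $H\le\Lambda$, where $\Lambda\ge\Delta$ is a fixed power of $\Delta$. Then, for every $i$,*
$$|w|_i\le\Lambda^C(\varrho+\zeta),\qquad\varrho\le\Lambda^C\big(|w|_i+\sqrt\eta+\zeta\big).$$

*Proof.* By (4), $\operatorname{av}\operatorname{tr}S_j=\operatorname{av}\operatorname{tr}S'_k\le\kappa^2\varrho^2$. So on each side, one of these matrices has norm at most $\kappa^2\varrho^2$. By (9), for all $j,k,y$,
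$$\max(|y|_j,|y|'_k)\le h\|y\|,\qquad h=2\kappa\Lambda\varrho+\zeta. \tag{16}$$
This proves the first inequality.

For the second, let $u=|w|_i+\sqrt\eta+\zeta$, and use Lemma A.2 with $x=F_iw$ and $p=w$. Then $\|y_k\|\le5\Lambda$ and $\|\xi_k\|\le6\Lambda^2$. Since $w+\hat a_jPx=T_{ji}w$, equations (9)–(11) give
$$|w+\hat a_jPx|_j\le u,\qquad\operatorname{rms}_k|y_k|'_k\le\Lambda u,\qquad\operatorname{av}_k\xi_k=x+O(\zeta+\eta\Lambda^2).$$

Let $\theta=\Lambda^{-4/\alpha}$ and $r=(\theta\Lambda^{-5})^{2/\alpha}$. For pairs with $|b_k-b_l|>r$, (12) and (9) give
$$r\,|Q\xi_k|'_l\le|y_l|'_l+|y_k|'_k+5\Lambda\zeta.$$
The remaining pairs have proportion at most $\kappa r^\alpha$, and for them we use (16). Averaging over $k$ and using convexity, we obtain
$$\operatorname{rms}_l|Qx|'_l\le C\Xi,\qquad\Xi=\Lambda^3(u/r+r^{\alpha/2}h).$$

Now apply (11) with the same $x$ and with $p=a_iPx-gw$, where $g=Ew^\top x$. Here $p-D_lx=-b_lQx$, so $\operatorname{rms}_j|a_jPx-gw|_j\le C\Xi$. The identity
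$$(a_j+g\hat a_j)\,w=a_j(w+\hat a_jPx)-\hat a_j(a_jPx-gw)$$
then gives $\operatorname{rms}_j\big(|a_j+g\hat a_j|\,|w|_j\big)\le C\Xi$.

The coefficient equals $a_i+(1+g)\hat a_j$, and $a_i\ge1/\kappa$. If its modulus is at most $\theta$ for some $j$, then $|1+g|\ge1/(2\kappa)$. The values $a_j$ for which this happens therefore lie in an interval of length $4\kappa\theta$, and have proportion at most $C\theta^\alpha$. Using (16) for these indices,
$$\varrho\le C\theta^{\alpha/2}h+C\Xi/\theta\le C\Lambda^{-2}h+\Lambda^Cu.$$
Since $C\Lambda^{-2}h\le\varrho/2+\zeta$, the lemma follows. ∎

### A.6 Completing the proofs

*Proof of Theorem 5.1.* We first show that w.o.p. $H\le\Delta^C$ on $[\eta_0,1]$. This holds at $\eta=1$. Suppose it holds w.o.p. on $[\eta_2,1]$, and let $\eta_1=\max(\eta_0,n^{-\delta}\eta_2)$.

Since $\eta H(\eta)$ is nondecreasing, w.o.p. $H\le n^{2\delta}$ on $[\eta_1,1]$. By Lemma A.1, w.o.p. every point of this interval is good. Lemma A.3 and (6) give the hypothesis of Lemma A.4 throughout the interval. Let $H_*=\max_{[\eta_1,1]}H$. Lemma A.4 and (6) now give
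$$H_*\le\Delta^CH_*^{\beta/2},$$
where $C$ does not depend on the preceding step. Because $\beta<2$, we get $H_*\le\Delta^{2C/(2-\beta)}$. After at most $\lceil1/\delta\rceil$ steps we reach $\eta_0$, which is then also good.

Define $m_v(z)=\operatorname{Im}\,v^\top(\gamma(t)-z)^{-1}v$ and $m(z)=\operatorname{av}_im_{e_i}(z)$. At $\eta=\eta_0$, (3) shows that the resolvents of $M$ and $\gamma(t)$ differ by at most $\eta$. The bound on $H$ and Lemma A.5 give, w.o.p. for all $v\in\mathcal V$,
$$m_v\le\ell(\eta),\qquad m_v\le\ell(\eta)(m+\eta+\zeta^2),\qquad m\le\ell(\eta)(m_v+\eta+\zeta^2). \tag{17}$$
These quantities are Lipschitz in $(t,E,\eta)$ with constant $n^{O(1)}$. By a union bound over a grid, and after increasing $C$, (17) holds simultaneously for all the parameters.

If $|I|\le\eta$ and $E$ is the midpoint of $I$, then $\sigma_{t,v}(I)\le2\eta\,m_v(E+\mathrm i\eta)$. This proves (a).

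For a general interval, the indicator of $I$ differs at $x$ from its convolution with the Poisson kernel by at most $\min(1,\eta/\operatorname{dist}(x,\partial I))$. Summing (a) over intervals of length $\eta$ gives
$$\Big|\sigma_{t,v}(I)-\frac1\pi\int_Im_v(E+\mathrm i\eta)\,dE\Big|\le C\eta\,\ell(\eta)\log(2/\eta).$$
The same holds for $\rho_t$ and $m$. Integrating (17) over $I$ proves (b) and (c). ∎

*Proof of Corollary 5.2.* Theorem 5.1(a), with $\epsilon/2$ in place of $\epsilon$, gives (a), and (b) follows from (a).

For (c), use the theorem with $\epsilon=1/4$. Let $I$ be the smallest closed interval containing $\mu_t^k$ for $k\in J$. Its endpoints have total mass at most $n^{-1/2}$ under each of the two measures. Take $\eta=c_1\theta^2$, with $c_1$ so small that $\eta\,\ell(\eta)\le\theta/10$ for all $\theta\le1/2$. If $\theta$ is at least a sufficiently small negative power of $n$, the endpoint masses and the term $n^{-c}|I|$ are at most $\eta$. Theorem 5.1(b) and (c) give the claim. ∎

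## B Proof of Proposition 5.3

Let $a_-=1/2$, and let $\omega$ have density proportional to $(a-a_-)^{\beta-1}$ on $[1/2,1]$. Since $\beta>2$,
$$\int(a-a_-)^{-2}d\omega<\infty. \tag{18}$$
Let $a_1\le\dots\le a_n$ be its quantiles. Let $b_k=3/4+\vartheta q_k$, where the $q_k$ are quantiles of the semicircle law on $[-2,2]$ and $\vartheta>0$ is a small constant. Both lists satisfy (2) with $\alpha=1$, $\delta_0=1/(2\beta)$ and a suitable $\kappa$.

**The limit.** Let $\mathcal F=\bigoplus_{m\ge0}L^2(\omega^{\otimes m})$, and let $\Omega$ be the unit vector at level $0$. Let $\hat A$ multiply by the first variable, with $\hat A\Omega=a_-\Omega$. Let $V$ insert a new first variable, so that $V^*$ integrates out the first variable. Put $\hat B=3/4+\vartheta(V+V^*)$.

We can couple $B$ with a normalized GOE matrix $X$ so that $\|B-3/4-\vartheta X\|\to0$ in probability. By Wick's formula, the expected $(1,1)$ entry of a word in $A,X$ converges to a sum over noncrossing pairings. In each term, the outer face is evaluated at $a_-$ and the inner faces are integrated against $\omega$. This sum is the expectation in $\Omega$ of the same word in $\hat A$ and $V+V^*$. The variance tends to zero by the Gaussian Poincaré inequality.

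By polynomial approximation, $\sigma_{t,e_1}$ converges weakly in probability to the spectral measure at $\Omega$ of the point $\hat\gamma(t)$ on the path from $\hat A$ to $\hat B$. It suffices to find an atom of mass at least $2/3$.

**A fixed point.** On $L^2(\nu_t)$, let $P$ and $Q$ multiply by $1-s$ and $s$, and let $w$ be the constant function $1$. For a self-adjoint operator $\Sigma$ of small norm and $a>a_-$, set
$$W_a=(aP+\tfrac34Q-\Sigma)^{-1},\qquad E=\frac1{\langle w,W_{a_-}w\rangle},$$
$$F_a=(W_a^{-1}-Eww^*)^{-1}=W_a+\frac{W_aww^*W_a}{(a-a_-)\langle W_{a_-}w,PW_aw\rangle}.$$
At $\Sigma=0$, the last inner product is at least $1-t$. So on a small ball around $0$, the map $\Sigma\mapsto(a-a_-)F_a$ is bounded and Lipschitz, uniformly in $a$. For small $\vartheta$, (18) and the contraction principle give a solution of
$$\Sigma=\vartheta^2Q\Big(\int F_a\,d\omega(a)\Big)Q.$$

**An eigenvector.** Define $\psi=(\psi_m)_{m\ge0}$ by
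$$\psi_0=EW_{a_-}w,\qquad\psi_m(x_1,\dots,x_m)=-\vartheta F_{x_1}Q\,\psi_{m-1}(x_2,\dots,x_m).$$
By (18), $\|\psi_m\|\le C\vartheta\|\psi_{m-1}\|$, so $\psi\in\mathcal F\otimes L^2(\nu_t)$. The fixed point equation gives $\vartheta(V^*\otimes Q)\psi_{m+1}=-\Sigma\psi_m$. Checking each level, we find
$$(\hat A\otimes P+\hat B\otimes Q)\psi=E\,u\otimes w,\qquad u=(I\otimes w^*)\psi.$$
By (1), $u=E\hat\gamma(t)^{-1}u$. Moreover, $\langle\Omega,u\rangle=1$ and $\|u\|^2\le1+C\vartheta^2\le3/2$. This gives the required atom at $E$. ∎

## C Proof of Theorem 6.1

By symmetry, it suffices to treat the Fourier modes themselves. We show that the rotation model and the permutation model have the same limit.

**The limit.** Let $a,b$ be free self-adjoint elements with the laws $\omega_1,\omega_2$ of the two symbols, and let $\hat\gamma(t)$ be the path between them. By centering factors, every noncommutative polynomial can be written as
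$$W(a,b)=W_0(a)+(\text{alternating products of centered polynomials, each product involving }b). \tag{19}$$
Here the polynomial $W_0(a)$ is the conditional expectation of $W(a,b)$ given $a$. Conditional expectation is a positive contraction. Hence, for continuous $g$, the conditional expectation of $g(\hat\gamma(t))$ is a continuous function of $a$. Write its value at $x\in\operatorname{supp}\omega_1$ as $\int g\,d\hat\sigma_{t,x}$. This defines probability measures $\hat\sigma_{t,x}$, and we set $\hat\rho_t=\int\hat\sigma_{t,x}\,d\omega_1(x)$.

**Inequalities for the limit.** The quantiles of $\omega_1,\omega_2$ satisfy (2), with $2\kappa$ in place of $\kappa$ and $\delta_0=1/4$. In the rotation model with these spectra, $A$ and $B$ are asymptotically free [14]. That is, normalized traces of polynomials in $A,B$ converge to those in $a,b$.

Let $h\ge0$ be continuous with $\int h\,d\omega_1>0$. The average of the measures $\sigma_{t,e_i}$ with weights $h(a_i)$ then converges weakly to the average of $\hat\sigma_{t,x}$ with weight $h\,d\omega_1$. The inequalities of Theorem 5.1 are preserved by averaging. They also pass to weak limits, since (a) gives a uniform modulus of continuity for the distribution functions. Concentrating $h$ at a point, we conclude that $\hat\sigma_{t,x}$ and $\hat\rho_t$ satisfy (a)–(c) for all $\eta\in(0,1/2]$, without the term $n^{-c}|I|$.

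**The permutation model.** Let $v$ be a nonconstant real Fourier mode of frequency $\theta$. We claim that, for each polynomial $W$,
$$\max_v\big|v^\top W(A,B)v-W_0(f_1(\theta))\big|\to0\quad\text{in probability}. \tag{20}$$
By uniform approximation, we may assume that the symbols are trigonometric polynomials. Each alternating product in (19) then becomes a finite linear combination of permutations $g$. Each $g$ is an alternating product of nonzero translations and their conjugates by $\Pi$, with at least one conjugate.

Follow a fixed point $x$ through $g$, revealing $\Pi$ only as needed. Except with probability $O(1/n)$, every value requested is new. Thus $g(x)$ is within $O(1/n)$ of uniform in total variation. Since $v$ has mean zero and entries $O(n^{-1/2})$, it follows that $\mathbb E\,v^\top gv=O(1/n)$.

Changing $\Pi$ by a transposition changes $v^\top gv$ by $O(1/n)$. Azuma's inequality bounds the probability of a deviation $u$ by $2e^{-cnu^2}$. A union bound over $v$ proves (20).

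By (20) and polynomial approximation, $\sigma_{t,v}-\hat\sigma_{t,f_1(\theta)}$ tends weakly to zero in probability, uniformly in $t$ and $v$. The limiting distribution functions have a common modulus of continuity, so the convergence is also uniform over intervals. Averaging over the Fourier basis gives the same convergence of $\rho_t$ to $\hat\rho_t$. For fixed $\eta$, the errors are absorbed by replacing $C$ with $C+1$.

Finally, $\langle v,v_t^k\rangle^2\le\sigma_{t,v}(\{\mu_t^k\})\le\eta\,\ell(\eta)$, and $\eta$ is arbitrary. ∎
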